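# Lower bounds for interpolation by neural networks with fixed inner weights in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feed-forward neural networks (FNNs) with one hidden layer whose neurons act on the distances to the interpolation nodes. The inner weights and thresholds come from a list of $m$ pairs that is fixed before the nodes are known. We ask for the least $m$ that allows all data to be interpolated on every $n$-point metric space of diameter at most 1. For analytic activation functions the answer lies between $n/4-2$ and $n-1$. Hence the list in the analytic construction of Cao, Lin and Xu can be shortened by a factor of at most about 4, even if every node is used as a centre. For the best Lipschitz or infinitely differentiable activation function, the answer has order $\log n$. For the best activation function with Hölder exponent $\alpha\in(0,1)$, it is exactly $\lceil 1/(1-\alpha)\rceil$ for all large $n$. The lower bounds also hold for approximate interpolation, and the upper bounds are attained by nondecreasing sigmoidal functions.

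*Keywords:* Neural networks; Exact interpolation; Approximate interpolation; Metric space; Lower bound

## 1. Introduction

Let $(X,d)$ be a finite metric space of diameter at most 1, whose points are the interpolation nodes, and let $y:X\to\mathbb R$ be the data. We consider the FNNs

$$N(x)=c_0+\sum_{\xi\in X}\sum_{k=1}^m c_{\xi k}\,\phi_k(d(\xi,x)). \tag{1}$$

The functions $\phi_k:[0,1]\to\mathbb R$ are called *profiles*, and we write $\Phi=(\phi_1,\dots,\phi_m)$. The main case is

$$\phi_k(t)=\sigma(a_kt+b_k), \tag{2}$$

with an activation function $\sigma$, inner weights $a_k$ and thresholds $b_k$. As usual, $\sigma$ is *sigmoidal* if it tends to 0 at $-\infty$ and to 1 at $+\infty$.

For $n\ge2$, we call $\Phi$ *$n$-universal* if, on every such space $X$ with at most $n$ points, all data are interpolated exactly by a network (1). For fixed $\Phi$ these networks form a linear subspace of $\mathbb R^X$, so interpolation with arbitrary precision would give the same notion. For a class $\mathcal F$ of functions on $[0,1]$, let

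$$M(n,\mathcal F):=\min\{m:\ \text{some }\phi_1,\dots,\phi_m\in\mathcal F\text{ form an $n$-universal family}\}.$$

Exact and approximate interpolation by FNNs in Euclidean space is treated in [2–5]. Cao, Lin and Xu [1] carried it over to bounded metric spaces. Given a centre $\xi$ whose distances to the $n$ nodes are distinct, they interpolate by a polynomial of degree $n-1$ in $d(\xi,x)$. They then approximate this polynomial, as $h\to0$, by $n$ analytic neurons $\sigma(\theta_khd(\xi,x)+\beta)$ with outer weights $O(h^{-(n-1)})$. The numbers $\theta_k$ and $\beta$ do not depend on the nodes. It is natural to ask whether more centres would allow a lower degree, fewer inner weights and smaller outer weights.

For Euclidean nodes they do. By theorems of Schoenberg [6] and Micchelli [7], one profile, such as $t$ or $\sqrt{1+t^2}$, suffices for every $n$. In other geometries a single profile can fail. The distance matrix is singular for axis-parallel rectangles in the $\ell_1$ plane [8], and for some configurations in $\ell_p$, $p>2$ [9]. For general metrics, Deza and Maehara [10] proved that $d^c$ is Euclidean on any $n$ points if $0<c\le0.72/n$. Together with [6], this makes the single profile $t^{0.72/n}$ $n$-universal, but its Hölder exponent tends to zero with $1/n$.

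Two further results are related. Davies [11] constructed an infinite compact metric space on which balls do not determine measures. Belton et al. [12] described the common null vectors of the entrywise powers of a matrix under positivity assumptions. We are not aware of an earlier lower bound for $M(n,\mathcal F)$ that grows with $n$.

Let $\mathcal A$ be the class of real analytic functions on $[0,1]$. For $0<\alpha\le1$, let $\operatorname{Lip}\alpha$ be the class of functions with $|\phi(s)-\phi(t)|\le C|s-t|^\alpha$ for some $C$. We prove that

$$\frac n4-2<M(n,\mathcal A)\le n-1, \tag{3}$$

$$\log_2n-\log_2\log_2n-5<M(n,\operatorname{Lip}1)\le M(n,C^\infty)\le2\lfloor\log_2n\rfloor, \tag{4}$$

$$M(n,\operatorname{Lip}\alpha)=\Big\lceil\frac1{1-\alpha}\Big\rceil\qquad(0<\alpha<1,\ n\ge n_0(\alpha)). \tag{5}$$

Thus the construction of [1] has the optimal order among analytic ones, while $C^\infty$ activation functions allow an exponential improvement. We also show that the degree $n-1$, and the exponent $n-1$ in the outer weights, cannot be lowered below $n/4$ when $8\mid n$.

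The lower bounds hold for arbitrary profiles in the class. The upper bounds use profiles (2) with one nondecreasing sigmoidal $\sigma$. In (4) and (5) this $\sigma$ is specially constructed, in the spirit of [13,14]. All bounds concern the worst case, with no separation condition on the nodes. If the inner weights may depend on the nodes, one sufficiently steep sigmoidal profile is enough. We do not determine the sharp constant factors in (3) and (4).

Section 2 deals with analytic activation functions. Sections 3 and 4 construct the smooth and the Hölder sigmoidal functions. Section 5 proves the lower bounds in (4) and (5).

## 2. Lower bound for FNN with analytic activation function

We begin with the dual form of the problem. A nonzero function $\mu:X\to\mathbb R$ is called an *annihilator* of $\Phi$ if

$$\sum_{x\in X}\mu(x)=0,\qquad \sum_{x\in X}\mu(x)\Phi(d(\xi,x))=0\quad(\xi\in X). \tag{6}$$

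**Proposition 1.** *The family $\Phi$ is $n$-universal if and only if it has no annihilator on any metric space with at most $n$ points and diameter at most 1. If an annihilator $y$ takes only the values $\pm1$, then every network (1) satisfies*

$$\max_{x\in X}|N(x)-y(x)|\ge1. \tag{7}$$

**Proof.** Condition (6) says that $\mu$ is orthogonal to all networks (1). This gives the first assertion. The second follows from $\sum_x y(x)(y(x)-N(x))=|X|$. □

The networks (1) depend on $\Phi$ only through the space $V$ spanned by the functions $\phi_k-\phi_k(0)$. In proving lower bounds we may therefore assume that $\Phi$ is *normalized*, meaning that $\Phi(0)=0$ and the profiles are linearly independent. If $V=\{0\}$, we replace $\Phi$ by the single profile $t$, which only adds networks.

The next proposition shows that the profiles of [1] are $n$-universal for small $h$.

**Proposition 2.** *Let $\sigma$ be analytic near $\beta$, with $\sigma^{(j)}(\beta)\ne0$ for $1\le j\le n-1$. Let $\theta_1,\dots,\theta_{n-1}$ be distinct and nonzero. Then the profiles $\sigma(\theta_kht+\beta)$, $1\le k\le n-1$, are $n$-universal for all sufficiently small $h>0$.*

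**Proof.** Put $\theta_0=0$ and $g_0=1$. For $1\le j\le n-1$, take the divided difference of $\theta\mapsto\sigma(\theta ht+\beta)$ at $\theta_0,\dots,\theta_j$, multiply it by $j!/(h^j\sigma^{(j)}(\beta))$, and call the result $g_j(t)$. Each $g_j$ is a linear combination of 1 and the profiles. The power series of $\sigma$ shows that $g_j\to t^j$ in $C^{n-1}[0,1]$ as $h\to0$.

Suppose that, along a sequence $h\to0$, some combination of the $g_j$ with a unit coefficient vector has $n$ zeros in $[0,1]$. By Rolle's theorem, each of its derivatives of order at most $n-1$ has a zero in $[0,1]$. A subsequence converges to a nonzero polynomial of degree at most $n-1$ with the same property, which is impossible.

Hence, for small $h$, combinations of the $g_j$ take arbitrary values at any $n$ points of $[0,1]$. Given $\xi\in X$, prescribe the value 1 at 0 and the value 0 at all other distances from $\xi$. This represents the indicator of $\xi$ as a network (1). □

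The logistic function satisfies the hypothesis for all but countably many $\beta$.

For the lower bound we use many small copies of the $\ell_1$ rectangle of [8]. Consider a copy of size $\varepsilon$. Its contribution to (6), seen from one of its own vertices, is $o(\varepsilon)$. The triangle inequality lets the distances to every other copy vary by amounts of order $\varepsilon$. Each other copy therefore supplies one free parameter with which to cancel that contribution.

**Theorem 1.** *Let $q>m$ be an even integer. Suppose that the restrictions of $\phi_1,\dots,\phi_m$ to some interval $[0,\rho]$, $0<\rho\le1$, are real analytic. Then $\Phi$ has an annihilator $y$ with values $\pm1$ on a metric space $X$ with $4q$ points and diameter at most 1. In particular, (7) holds. Moreover, for every $\xi\in X$, the distances $d(\xi,x)$, $x\in X$, are pairwise distinct.*

**Proof.** Replacing $\Phi(t)$ by $\Phi(\rho t)$ and multiplying the final metric by $\rho$, we may assume that $\rho=1$. We may also assume that $\Phi$ is normalized.

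A combination of the profiles that is constant on $(1/2,1)$ vanishes identically, by analyticity. Hence the vectors $\Phi'(t)$, $1/2<t<1$, span $\mathbb R^m$. Choose distinct $t_1,\dots,t_{q-1}\in(1/2,1)$ such that $\Phi'(t_1),\dots,\Phi'(t_m)$ form a basis. Put

$$F(u):=\sum_{l=1}^m\big(\Phi(t_l+u_l)-\Phi(t_l)\big)$$

and

$$\begin{aligned}E(\varepsilon):={}&\Phi(0)-\Phi(4\varepsilon)-\Phi(8\varepsilon)+\Phi(12\varepsilon)\\&+\sum_{l=1}^{q-1}\big(\Phi(t_l)-\Phi(t_l+\varepsilon)-\Phi(t_l+2\varepsilon)+\Phi(t_l+3\varepsilon)\big).\end{aligned}$$

The constant and linear terms in $\varepsilon$ cancel, so $E(\varepsilon)=o(\varepsilon)$. Since $F(0)=0$ and $F'(0)$ is invertible, the inverse function theorem gives $u=u(\varepsilon)=o(\varepsilon)$ with

$$E(\varepsilon)+F(u)=0. \tag{8}$$

Put $u_l=0$ for $m<l\le q-1$. Fix $\varepsilon>0$ so small that $12\varepsilon<1/2$, all $|u_l|<\varepsilon$, and the intervals $I_l:=[t_l-\varepsilon,t_l+3\varepsilon]$ are disjoint subsets of $(1/2,1)$.

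Let $Q=\mathbb Z_{q-1}\cup\{\infty\}$. Give the pair $\{i,j\}\subset\mathbb Z_{q-1}$ the colour $i+j$, and the pair $\{i,\infty\}$ the colour $2i$. Colours are residues modulo $q-1$, written as $1,\dots,q-1$. Since $q-1$ is odd, each element of $Q$ belongs to exactly one pair of each colour.

For $g=(g_1,g_2)\in\mathbb Z_2^2$, put $w(g)=g_1+2g_2\in\{0,1,2,3\}$ and $\chi(g)=(-1)^{g_1+g_2}$. On $X=Q\times\mathbb Z_2^2$ define

$$d\big((i,g),(j,g')\big):=\begin{cases}4\varepsilon\, w(g+g'),&i=j,\\ t_l+u_l,&i\ne j,\ g=g',\\ t_l+\varepsilon\, w(g+g'),&i\ne j,\ g\ne g',\end{cases}$$

where $l$ is the colour of $\{i,j\}$. Call the sets $\{i\}\times\mathbb Z_2^2$ blocks. The triangle inequality has three cases.

- Within one block, $d$ is a weighted Hamming metric.
- If exactly two of the points share a block, the two long sides lie in the same $I_l$. They differ by at most $4\varepsilon$, which is at most the short side.
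- If the points lie in three blocks, all sides belong to $(1/2,1)$.

Thus $d$ is a metric. From any point, the distances are $0,4\varepsilon,8\varepsilon,12\varepsilon$ together with $t_l+u_l$, $t_l+\varepsilon$, $t_l+2\varepsilon$, $t_l+3\varepsilon$ for $1\le l\le q-1$. These numbers are distinct.

Finally, let $y(i,g)=\chi(g)$. Then $\sum_x y(x)=0$. For $\xi=(j,g')$, the identity $\chi(g)=\chi(g')\chi(g+g')$ and (8) give

$$\sum_{x\in X}y(x)\Phi(d(\xi,x))=\chi(g')\big(E(\varepsilon)+F(u)\big)=0.$$

Hence $y$ is an annihilator. □

Taking $q\in\{m+1,m+2\}$, we see that an $n$-universal analytic family satisfies $n<4m+8$. With Proposition 2 this proves (3). By the last assertion of Theorem 1, the distinct-distance hypothesis of [1] holds at every point of the example.

In the following consequence, the width is arbitrary and the parameters may depend on the nodes and the data.

**Corollary 1.** *Let $n=4q$ with $q$ even. There are an $n$-point metric space $X$ of diameter at most 1, with distinct distances from each point, and data $y:X\to\{\pm1\}$ with the following properties.*

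*(i) Every sum $N(x)=\sum_{\xi\in X}P_\xi(d(\xi,x))$, with polynomials $P_\xi$ of degree less than $n/4$, satisfies (7).*

*(ii) Let $\sigma\in C^q(J)$ on an interval $J$, with $|\sigma^{(q)}|\le B$ for some $B>0$. Let $h>0$ and*

$$N(x)=c_0+\sum_{j=1}^Wc_j\sigma(a_jd(\xi_j,x)+b_j),\qquad \xi_j\in X,\quad |a_j|\le h,\quad b_j,\ a_j+b_j\in J.$$

*If $|N-y|\le1/2$ on $X$, then*

$$\sum_{j=1}^W|c_j|\ge\frac{q!}{2B}\,h^{-n/4}.$$

**Proof.** Theorem 1 with $\Phi(t)=(t,t^2,\dots,t^{q-1})$ gives $X$, $y$ and (i). Expand each neuron by Taylor's formula at $b_j$. The terms of degree less than $q$ are orthogonal to $y$. Therefore

$$\frac n2\le\sum_xy(x)N(x)\le\frac{nBh^q}{q!}\sum_{j=1}^W|c_j|.\qquad\square$$

The limit $h\to0$ is known as the flat limit in radial basis interpolation [15]. For Euclidean nodes and $\sigma'(\beta)\neq0$, outer weights $O(h^{-1})$ suffice. Indeed, $(\sigma(ht+\beta)-\sigma(\beta))/h\to\sigma'(\beta)t$, and the Euclidean distance matrix is invertible [6].

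## 3. Exact interpolation FNN with smooth sigmoidal activation function

A smooth function can be constant over most scales. To use this, we need a centre that sees the other nodes at few scales. The proof below is a halving argument of a kind familiar in metric Ramsey theory; see, for example, [16].

**Proposition 3.** *Every $n$-point metric space has a point $\xi$ whose distances to the other points are covered by at most $\lfloor\log_2n\rfloor$ intervals of the form $[\tau,12\tau]$, $\tau>0$.*

**Proof.** Choose any $x_0$ and put $t_0=\infty$. Given $x_j$ and $t_j$, let $U_j$ be the open ball with centre $x_j$ and radius $t_j/2$, and put

$$t_{j+1}:=\max\{d(x_j,z):\ d(x_j,z)\le t_j/3\}.$$

If $t_{j+1}=0$, stop and put $k=j$, $\xi=x_j$. Otherwise let $z$ attain the maximum. The open balls of radius $t_{j+1}/2$ about $x_j$ and $z$ are disjoint subsets of $U_j$. Let $x_{j+1}$ be the centre of one that has at most $|U_j|/2$ points.

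The process stops with $2^k\le n$, and

$$d(x_j,\xi)\le t_{j+1}+t_{j+2}+\dots+t_{k+1}\le\tfrac32t_{j+1}\qquad(0\le j\le k).$$

Let $x\ne\xi$ and $r=d(\xi,x)$. Since $d(x_0,x)\le t_1$, we have $r\le\frac52t_1$. So there is $j\in\{1,\dots,k\}$ with $\frac52t_{j+1}<r\le\frac52t_j$. Then $d(x_j,x)\ge r-\frac32t_{j+1}>t_{j+1}$, and the definition of $t_{j+1}$ forces

$$\tfrac13t_j<d(x_j,x)\le r+\tfrac32t_{j+1}<\tfrac85r.$$

Hence $r\in[\frac5{24}t_j,\frac52t_j]$. □

Fix a nondecreasing $s\in C^\infty(\mathbb R)$ with $s=0$ on $(-\infty,1]$ and $s=1$ on $[2,\infty)$. Put $w_i=2^{-i^2}$ and

$$\sigma(t):=\sum_{i=0}^\infty(w_i-w_{i+1})\,s(24^{i+1}t). \tag{9}$$

This series and all its differentiated series converge uniformly. So $\sigma$ is a nondecreasing $C^\infty$ sigmoidal function, and $\sigma(0)=0$.

**Theorem 2.** *Let $\sigma$ be given by (9), let $n\ge2$, and put $m=2\lfloor\log_2n\rfloor$. Then the profiles $\sigma(24^{-k}t)$, $0\le k\le m-1$, are $n$-universal.*

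**Proof.** Let $\Phi$ be this family, and put $v_i=(w_{i+k})_{k=0}^{m-1}$ for $i\ge0$. Since

$$w_{i+k}=2^{-i^2}2^{-k^2}(4^{-i})^k,$$

any $m$ of the vectors $v_i$ are linearly independent, by the Vandermonde determinant.

For $24^{-i-1}\le t\le24^{-i}$, formula (9) gives

$$\Phi(t)=v_{i+1}+s(24^{i+1}t)(v_i-v_{i+1}).$$

In particular, $\Phi=v_{i+1}$ on $[2\cdot24^{-i-2},24^{-i-1}]$. Thus $\Phi$ maps $J_i:=[2\cdot24^{-i-2},24^{-i}]$ into the segment $[v_i,v_{i+1}]$.

Every set $[\tau,12\tau]\cap(0,1]$ lies in some $J_i$. To see this, take the least $i\ge0$ with $2\cdot24^{-i-2}\le\tau$. Then either $i=0$ or $12\tau<24^{-i}$.

Suppose that $\mu$ is an annihilator on a space with at most $n$ points. Apply Proposition 3 to its support $S$, obtaining $\xi\in S$. All the vectors $\Phi(d(\xi,x))$, $x\in S\setminus\{\xi\}$, lie in the convex hull of at most $m$ of the $v_i$. Choose a linear functional $\ell$ equal to 1 on these $v_i$. The network

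$$1-\ell\big(\Phi(d(\xi,x))\big)$$

equals 1 at $\xi$ and 0 on the rest of $S$. By (6), $\mu(\xi)=0$, which contradicts $\xi\in S$. Proposition 1 completes the proof. □

## 4. Exact interpolation FNN with Hölder sigmoidal activation function

Below Lipschitz regularity, a profile can be nearly constant beyond a given scale, relative to its value at that scale. The following proposition shows that one such profile for each scale is enough. Put $\varepsilon_n=(2n)^{-n-1}$.

**Proposition 4.** *Let $\phi_1,\dots,\phi_m$ be concave and strictly increasing on $[0,\infty)$, with $\phi_k(0)=0$. Suppose that for every $r\in(0,1]$ there is a $k$ with*

$$\phi_k(2r)\le(1+\varepsilon_n)\phi_k(r). \tag{10}$$

*Then $\Phi$ is $n$-universal.*

**Proof.** Suppose that $\mu$ is an annihilator on at most $n$ points. Scale it so that its positive values sum to 1, and hence its negative values sum to $-1$. Some value is at least $1/n$, and some value is at most $-1/n$.

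One of the $n$ intervals $[(2n)^{-i-1},(2n)^{-i})$, $1\le i\le n$, contains no value of $|\mu|$. Let $\tau$ be its right endpoint, and call $x$ *heavy* if $|\mu(x)|\ge\tau$. Heavy points of both signs exist. The sum of $|\mu|$ over the other points is at most $\tau/2$.

Choose heavy points $a,b$ with $\mu(a)>0>\mu(b)$ such that $r=d(a,b)$ is as small as possible. Take $\phi=\phi_k$ as in (10), and consider the network

$$g(x):=\frac{\phi(d(b,x))-\phi(d(a,x))}{\phi(r)}.$$

We have $g(a)=1$ and $g(b)=-1$. Since $\phi$ is increasing and subadditive, $|g|\le1$.

Let $x$ be heavy with $\mu(x)>0$. By the choice of $a$ and $b$, we have $t:=d(b,x)\ge r$. The triangle inequality and concavity give

$$\phi(d(a,x))-\phi(t)\le\phi(t+r)-\phi(t)\le\phi(2r)-\phi(r)\le\varepsilon_n\phi(r).$$

So $g(x)\ge-\varepsilon_n$. In the same way, $g\le\varepsilon_n$ at the heavy points where $\mu<0$. Since $\sum_x|\mu(x)|=2$ and $2\varepsilon_n\le\tau$,

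$$0=\sum_x\mu(x)g(x)\ge2\tau-2\varepsilon_n-\tau/2>0.$$

This contradiction proves the proposition. □

We now build a self-similar function that satisfies (10) on a fraction $1-\alpha$ of all logarithmic scales. Its dilates then cover every scale.

**Theorem 3.** *Let $0<\alpha<1$ and $m=\lceil1/(1-\alpha)\rceil$. There is a nondecreasing sigmoidal function $\sigma$, Hölder continuous on $\mathbb R$ with exponent $\alpha$, with the following property. For every $n\ge2$ there is $\theta_n\in(0,1)$ such that the profiles $\sigma(\theta_n^kt+n)$, $0\le k\le m-1$, are $n$-universal.*

**Proof.** Fix $n$ and $0<\gamma<\min\{\alpha,\varepsilon_n/2\}$. For $R>1$ define

$$\phi(t):=\sum_{j\in\mathbb Z}R^{-j\alpha}\min\{R^jt,(R^jt)^\gamma\},\qquad t\ge0.$$

Bound the minimum by its second entry for $j\ge0$, and by its first entry for $j<0$. This gives

$$\phi(t)\le At^\gamma+Bt,\qquad A=\frac1{1-R^{\gamma-\alpha}}\ge1,\quad B=\frac1{R^{1-\alpha}-1}, \tag{11}$$

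with equality for $1\le t\le R$.

The function $\phi$ is concave and strictly increasing. It satisfies $\phi(0)=0$ and $\phi(Rt)=R^\alpha\phi(t)$, so $\phi(t)\le Ct^\alpha$. By subadditivity, $\phi$ is Hölder continuous with exponent $\alpha$.

For $1\le t\le R^{1-\alpha}$, (11) and the inequality $2^\gamma-1\le\gamma$ give

$$\frac{\phi(2t)-\phi(t)}{\phi(t)}\le\gamma+Bt^{1-\gamma}\le\gamma+\frac{R^{(1-\alpha)(1-\gamma)}}{R^{1-\alpha}-1}.$$

Fix $R$ so large that the right side is at most $\varepsilon_n$. The left side is unchanged when $t$ is replaced by $Rt$.

Put $\theta_n=R^{-1/m}$. Since $1/m\le1-\alpha$, for every $r>0$ one of the numbers $\theta_n^kr$, $0\le k\le m-1$, lies in an interval $[R^j,R^{j+1-\alpha}]$ with $j\in\mathbb Z$. By Proposition 4, the profiles $\phi(\theta_n^kt)$ are $n$-universal.

To obtain one activation function for all $n$, we place these functions on consecutive intervals, a device used in [13,14]. Let $\sigma_n$ equal 0 on $(-\infty,0]$, $\phi/\phi(1)$ on $[0,1]$, and 1 on $[1,\infty)$. Let $L_n$ be its Hölder constant. Choose $\kappa_n>0$ with $\sum_{n\ge2}\kappa_n=1$ and $\sum_{n\ge2}\kappa_nL_n<\infty$, and put

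$$\sigma(t):=\sum_{n\ge2}\kappa_n\sigma_n(t-n).$$

This function is nondecreasing, sigmoidal and Hölder continuous with exponent $\alpha$. For $0\le t\le1$, the function $\sigma(t+n)$ differs from $\kappa_n\sigma_n(t)$ by a constant. The stated profiles therefore give the same networks as the profiles $\phi(\theta_n^kt)$. □

## 5. Lower bound for FNN with Hölder or Lipschitz activation function

The proof of Theorem 1 used analyticity to find all the free parameters at one scale. In general they may lie at different scales, and the profiles need not be differentiable. Two propositions deal with these difficulties.

The first uses a volume argument. It finds a scale $r$ at which $\Phi(r)$ is a bounded combination of increments of $\Phi$ away from the origin.

**Proposition 5.** *Let $0<\alpha\le1$ and $\delta:=1-m(1-\alpha)>0$. Let $\Phi$ be a normalized family of $m$ profiles in $\operatorname{Lip}\alpha$. Then there are $r=2^{-i}$ with $i\ge1$, integers $1\le j_1\le\dots\le j_m<1/r$, and real numbers $\lambda_l$ with $|\lambda_l|\le4m/\delta$, such that*

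$$\Phi(r)=\sum_{l=1}^m\lambda_l\Delta_{j_l},\qquad\text{where }\ \Delta_j:=\Phi((j+1)r)-\Phi(jr). \tag{12}$$

**Proof.** Identify the span $V$ of the profiles with $\mathbb R^m$. For $r=2^{-i}$, $i\ge1$, define seminorms on $V$ by

$$p_r(\phi):=\max_{1\le j<1/r}|\phi((j+1)r)-\phi(jr)|,\qquad\|\phi\|_r:=\max\{|\phi(r)|,p_r(\phi)\}.$$

We have $p_{2r}\le2p_r$, so the kernels of $p_r$ decrease as $r\to0$. A function in all these kernels is constant on the positive dyadic rationals. It is therefore zero, since it is continuous and vanishes at 0. As $V$ is finite-dimensional, $p_r$ is a norm for small $r$. The set $B_r=\{\phi:\|\phi\|_r\le1\}$ then has finite volume.

By the Hölder condition, $B_r$ contains a Euclidean ball of radius $cr^{-\alpha}$, with $c>0$ independent of $r$. Hence

$$\operatorname{vol}B_{2^{-i}}\ge c'\,2^{im\alpha},\qquad c'>0. \tag{13}$$

Put $\eta=\delta/(4m)$. We claim that, for some $r$,

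$$\eta|\phi(r)|\le p_r(\phi)\qquad\text{for all }\phi\in V. \tag{14}$$

Suppose not. Then for each dyadic $r\le1/4$ there is $\psi\in V$ with $\psi(r)=1$ and $p_r(\psi)<\eta$. In particular, $|\psi(2r)-1|<\eta$. Define

$$b(\phi):=2\phi(r)-\phi(2r),\qquad T\phi:=\tfrac12\big(\phi+b(\phi)\psi\big).$$

Then $|b(\phi)|\le2\|\phi\|_r$ and

$$\det T=2^{-m}(1+b(\psi))\ge2^{-m}(2-\eta).$$

Furthermore,

$$|(T\phi)(2r)|=\big|\phi(r)+\tfrac12b(\phi)(\psi(2r)-1)\big|\le(1+\eta)\|\phi\|_r,$$

$$p_{2r}(T\phi)\le p_r(\phi)+|b(\phi)|\,p_r(\psi)\le(1+2\eta)\|\phi\|_r.$$

Thus $TB_r\subset(1+2\eta)B_{2r}$, and so

$$\operatorname{vol}B_r\le2^{m-1}\kappa\operatorname{vol}B_{2r},\qquad\kappa:=\frac{(1+2\eta)^m}{1-\eta/2}.$$

Since $\eta\le\delta/4\le1/4$, we have

$$\ln\kappa\le2m\eta+\frac{\eta}{2-\eta}\le\frac\delta2+\frac\delta7<\delta\ln2.$$

Hence $2^{m-1}\kappa<2^{m-1+\delta}=2^{m\alpha}$. Iterating the volume inequality contradicts (13). This proves (14).

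By the separation theorem, (14) says that $\eta\Phi(r)$ lies in the polytope $\operatorname{conv}\{\pm\Delta_j:1\le j<1/r\}$. If $\Phi(r)=0$, then (12) is trivial. Otherwise some multiple $\eta'\Phi(r)$ with $\eta'\ge\eta$ lies in a face of dimension at most $m-1$. By Carathéodory's theorem, it is a convex combination of at most $m$ of the vectors $\pm\Delta_j$. Dividing by $\eta'$, and adding zero terms if necessary, gives (12). □

The second proposition replaces the real coefficients in (12) by signs. It is a version for curves of a theorem of Stromquist and Woodall [17]. We include a proof, based on the Borsuk–Ulam argument for the Hobby–Rice theorem [18].

**Proposition 6.** *Let $\Phi:[a,b]\to\mathbb R^m$ be continuous and let $\lambda\in\mathbb R$. Then $\lambda(\Phi(b)-\Phi(a))$ is a sum of at most $|\lambda|+m+1$ differences $\Phi(s)-\Phi(t)$ with $s,t\in[a,b]$.*

**Proof.** Let $\Sigma_p$ be the set of sums of $p$ such differences. These sets are compact and symmetric, and they increase with $p$. We first show that $v\in\Sigma_{m+2}$ implies $v/2\in\Sigma_{m+1}$.

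Join translates of the corresponding $m+2$ arcs of $\Phi$ into a continuous path $\Gamma:[0,1]\to\mathbb R^m$ with $\Gamma(1)-\Gamma(0)=v$. For $z$ in the unit sphere of $\mathbb R^{m+1}$, put $\tau_0=0$ and $\tau_i=z_1^2+\dots+z_i^2$. The map

$$z\mapsto\sum_{i=1}^{m+1}\operatorname{sgn}(z_i)\big(\Gamma(\tau_i)-\Gamma(\tau_{i-1})\big)$$

is continuous and odd, so it vanishes at some $z$ by the Borsuk–Ulam theorem.

For this $z$, the points $\tau_1,\dots,\tau_m$ cut the $m+2$ arcs into at most $2m+2$ pieces, each carrying a sign. The increments over the pieces of either sign add up to $v/2$. One of the signs occurs at most $m+1$ times, so $v/2\in\Sigma_{m+1}$.

Now consider the set of $\lambda\in[0,1]$ with $\lambda(\Phi(b)-\Phi(a))\in\Sigma_{m+1}$. It is closed and contains 0. By what we have shown, it is invariant under $\lambda\mapsto\lambda/2$ and $\lambda\mapsto(1+\lambda)/2$. It therefore equals $[0,1]$. For general $\lambda$, add $\lfloor|\lambda|\rfloor$ copies of $\Phi(b)-\Phi(a)$ and use symmetry. □

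It remains to arrange these differences in a metric space that looks the same from every centre.

**Theorem 4.** *Let $0<\alpha\le1$ and $\delta=1-m(1-\alpha)>0$. Every family of $m$ profiles in $\operatorname{Lip}\alpha$ has an annihilator $y$ with values $\pm1$ on a metric space of diameter at most 1 with fewer than $24\,m\,2^m/\delta$ points. In particular, (7) holds on this space.*

**Proof.** We may assume that $\Phi$ is normalized, since lowering $m$ increases $\delta$ and lowers the stated bound. Take $r$, $j_l$ and $\lambda_l$ from Proposition 5. Let $K$ be the least power of 2 with $K\ge4m/\delta+m+1$. Then $K<12m/\delta$.

Choose vector spaces over $\mathbb Z_2$,

$$\{0\}=H_0\subset H_1\subset\dots\subset H_m,\qquad|H_l|=2^lK\quad(1\le l\le m).$$

Each set $H_l\setminus H_{l-1}$ has at least $K$ elements. By Proposition 6, with zero differences added as needed, we can choose numbers

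$$f(g,0),\ f(g,1)\in[j_lr,(j_l+1)r]\qquad(g\in H_l\setminus H_{l-1})$$

such that

$$\sum_{g\in H_l\setminus H_{l-1}}\big(\Phi(f(g,0))-\Phi(f(g,1))\big)=\lambda_l\Delta_{j_l}. \tag{15}$$

Put also $f(0,0)=0$ and $f(0,1)=r$. This defines $f$ on the group $X=H_m\times\mathbb Z_2$, which has $2^{m+1}K<24m2^m/\delta$ elements. Away from the zero element, $r\le f\le1$.

We check that $f(x+x')\le f(x)+f(x')$. We may assume that $x$ and $x'$ are distinct and nonzero. Let $l$ be the least index such that both lie in $H_l\times\mathbb Z_2$. Then $l\ge1$. One of $f(x)$, $f(x')$ is at least $j_lr$, and the other is at least $r$. On the other hand, $f\le(j_l+1)r$ throughout the subgroup $H_l\times\mathbb Z_2$, because $j_1\le\dots\le j_l$. This proves the inequality.

Consequently $d(x,x'):=f(x+x')$ is a metric on $X$ of diameter at most 1. Let $y(g,e)=(-1)^e$. Then $\sum_xy(x)=0$. For every $\xi\in X$, (15) and (12) give

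$$\sum_xy(x)\Phi(d(\xi,x))=y(\xi)\sum_xy(x)\Phi(f(x))=y(\xi)\Big(-\Phi(r)+\sum_{l=1}^m\lambda_l\Delta_{j_l}\Big)=0.$$

Hence $y$ is an annihilator. □

**Corollary 2.** *The estimates (4) hold for all $n\ge2$. The identity (5) holds with*

$$n_0(\alpha)=\frac{24\,m_0\,2^{m_0}}{1-m_0(1-\alpha)},\qquad m_0=\Big\lceil\frac1{1-\alpha}\Big\rceil-1.$$

*Moreover, for all $n\ge2$ and $0<\alpha<1$,*

$$\frac17\min\Big\{\frac1{1-\alpha},\log_2n\Big\}\le M(n,\operatorname{Lip}\alpha)\le2\min\Big\{\frac1{1-\alpha},\log_2n\Big\}.$$

**Proof.** All upper bounds follow from Theorems 2 and 3.

By Theorem 4 with $\alpha=1$, an $n$-universal family of $m$ Lipschitz profiles satisfies $n<24m2^m$. If $m\le\log_2n$, this gives the lower bound in (4). Otherwise that bound is immediate.

If $m\le m_0$, Theorem 4 gives an annihilator on fewer than $n_0(\alpha)$ points. This proves (5).

Finally, let $m$ profiles in $\operatorname{Lip}\alpha$ be $n$-universal. Either $m>1/(2(1-\alpha))$, or $\delta\ge1/2$. In the second case, Theorem 4 gives $n<48m2^m\le2^{7m}$. □

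**Remark.** The parameters in Theorem 3 must depend on $n$, because no finite family of continuous profiles is $n$-universal for all $n$. Indeed, the proof that $p_r$ is a norm for small $r$ uses only continuity. For such $r$ the vectors $\Delta_j$ span $\mathbb R^m$, so (12) holds with some real $\lambda_l$. The construction in Theorem 4, with $K\ge\max_l|\lambda_l|+m+1$, then gives an annihilator on a finite metric space.
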